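# How Many Gaussian Samples is a Good Initial Point Worth? A Quadratic Law for Low-rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ positive semidefinite matrix of rank $r$ has $d\approx nr$ degrees of freedom, and $m>d$ Gaussian measurements determine it. Existing local guarantees for its non-convex recovery rely on restricted isometry, so they ask for a multiple of $d$ samples however good the initial point is. In this paper, we count the samples directly and prove bounds in both directions. For a well-conditioned ground truth and large $n$, the number of samples needed to remove every spurious local minimum with relative error at most $\varepsilon\le1$ is $d\,(1+\Theta(\varepsilon^2))$. Above this threshold the region has no spurious second-order critical points. Below it, the region has exponentially many spurious local minima, even though the solution is unique. For a general spectrum, the number of samples needed beyond $d$ is $n$ times an explicit count of the eigenvalues that the initial point leaves unresolved. The two bounds match up to an absolute constant and a factor at most doubly logarithmic in the condition number.

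## 1 Introduction

Local search on a non-convex loss can get stuck at a spurious local minimum. Two remedies are available: collect more data, or start closer to the solution. Zhang and Zhang [1] asked for the rate of exchange between them in *matrix sensing*. This problem seeks to recover $ZZ^T$, with $Z\in\mathbb R^{n\times r}$ and $r<n$, by solving

$$\min_{X\in\mathbb R^{n\times r}} f_{\mathcal A}(X)=\|\mathcal A(XX^T-ZZ^T)\|^2,\qquad \mathcal A(M)=(\langle A_i,M\rangle)_{i=1}^m. \tag{1}$$

They priced an initial point of relative error $\varepsilon$ by the number of samples needed to remove all spurious local minima from

$$\mathcal B_\varepsilon=\{X:\|XX^T-ZZ^T\|_F\le\varepsilon\|ZZ^T\|_F\}.$$

Using the restricted isometry property (RIP) as a surrogate for sample size, they showed that

$$m\ge C_0\,nr\,\min\Big\{\frac1{[1-C_Z\varepsilon]_+},\,25\Big\},\qquad C_Z=\frac{\|ZZ^T\|_F}{\sigma_{\min}^2(Z)}, \tag{2}$$

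is sufficient, where $C_0$ is an absolute constant.

The question about actual samples remains open after (2). First, the bound tends to $C_0nr$ as $\varepsilon\to0$, rather than to the number of degrees of freedom

$$d=nr-r(r-1)/2 .$$

Second, it assigns no value to an initial point with $\varepsilon\ge1/\sqrt r$. Third, RIP thresholds are attained by adversarial operators. They do not show that *random* measurements ever create a spurious local minimum, and so they do not show that an initial point saves any samples.

We address all three points for Gaussian measurements. If $ZZ^T$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, the trade-off is

$$m-d\ \asymp\ n\sum_{i=1}^r\min\Big\{1,\ \frac{\varepsilon^2\|ZZ^T\|_F^2}{r\lambda_i^2}\Big\}, \tag{3}$$

up to a lower-order term and a doubly logarithmic factor specified in Section 4. The cost starts at the information-theoretic limit and grows quadratically in $\varepsilon$. One small eigenvalue adds only $O(n)$ samples, however small it is.

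## 2 Related Work

**Local Guarantees.** Convergence from a good initial point was first proved under RIP with a small constant; see, for example, Tu et al. [2]. The RIP constant was later traded against the size of the neighborhood [1, 3, 4]. Probabilistic analyses of spectrally initialized methods reach $O(nr)$ Gaussian samples for bounded condition number, with unspecified constants [5, 6]. Experiments suggest that local methods work with nearly the minimum number of samples [7]. RIP is not expected to hold there, because it requires the kernel of $\mathcal A$ to avoid a variety of dimension about $2d$.

**Global Guarantees.** Bhojanapalli et al. [8] showed that a small RIP constant removes all spurious local minima. The sharp condition is $\delta_{2r}<1/2$ [3, 9], and recent work treats regularized losses and weaker isometry assumptions [10, 11]. The counterexamples in this literature are constructed, as are the matrix completion instances with exponentially many local minima in [12]. We know of no earlier proof that (1) with Gaussian measurements has spurious local minima when $m\ge(1+c)d$.

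**Random Landscapes.** The Kac–Rice formula has been applied to random least squares [13] and to empirical risks with a fixed number of indices [14, 15, 16]. For the latter, it gives variational formulas for *expected* numbers of minima. As in [14], we enlarge the parameter space to make the field Gaussian. Our lower bound draws on second moment computations for random polynomial systems [17, 18], on planting [19], and on the use of concentration to amplify a second moment bound [20].

## 3 Our Approach: Threshold on the Excess Samples

Throughout, $Z\ne0$ is fixed and the $A_i$ are independent with i.i.d. $N(0,1)$ entries. We study the number of *excess samples* $k=m-d$.

**Definition 1 (Spurious point).** A point $X$ is *spurious* if $XX^T\ne ZZ^T$. It is *second-order critical* if $\nabla f_{\mathcal A}(X)=0$ and $\nabla^2f_{\mathcal A}(X)\succeq0$.

**Definition 2 (Unresolved rank).** For $\varepsilon>0$, define

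$$\eta=\frac{\varepsilon\|ZZ^T\|_F}{\sqrt r},\qquad \rho(\varepsilon)=\sum_{i=1}^r\min\Big\{1,\frac{\eta^2}{\lambda_i^2}\Big\}.$$

Here $\eta$ is the error per eigenvector. An eigenvalue below $\eta$ counts fully, and a larger one counts fractionally.

The following heuristic explains why $\rho$ appears. Split $E=XX^T-ZZ^T$ into its parts $E_T$ and $E_N$, tangent and normal to the rank-$r$ matrices at $XX^T$, and set

$$\sin\theta=\|E_N\|_F/\|E\|_F .$$

This is the angle of [1], where $\cos\theta$ is shown to be the smallest RIP constant that allows $X$ to be critical. The first-order condition reads $E_T=-(\mathcal A|_T)^\dagger\mathcal A(E_N)$. For Gaussian $\mathcal A$ and fixed $X$, the right side is isotropic, with squared norm about $(d/k)\|E_N\|_F^2$. Critical points should therefore have isotropic errors and $\sin^2\theta\approx k/m$. An isotropic error leaves a normal component of size at most about $\min\{\eta,\eta^2/\lambda_i\}$ for the $i$-th eigenvector. Hence $\sin^2\theta\lesssim\rho/r$, which forces $k\lesssim n\rho$.

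A proof must overcome two difficulties. The region $\mathcal B_\varepsilon$ has dimension $d\gg k$, so a covering argument that loses a factor $C^d$ is useless. The region also contains points that have lost entire eigenvectors of $ZZ^T$, where the heuristic fails and the Hessian is needed. We use an exact count of critical points, in which the volume and the density cancel to leading order.

## 4 Main Results

Below, $c_*$ and $C_*$ are positive absolute constants, and

$$k_0=nr\,\Big(\frac{r\log n}{n}\Big)^{1/5}.$$

This term is $o(n)$ for fixed $r$, and $o(d)$ whenever $r=o(n/\log n)$.

**Theorem 3.** *Let $Z\in\mathbb R^{n\times r}$ be nonzero, of any rank, and let $\varepsilon>0$. If*

$$m-d\ \ge\ C_*\big(n\rho(\varepsilon)+k_0\big),$$

*then with probability at least $1-e^{-c_*(m-d)}$, the region $\mathcal B_\varepsilon$ contains no spurious second-order critical point of $f_{\mathcal A}$.*

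For the converse, let $\Lambda=1+\big[\log(\min\{\eta,\lambda_1\}/\lambda_r)\big]_+$. It measures the number of scales spanned by the unresolved eigenvalues.

**Theorem 4.** *Let $Z$ have rank $r$, and let $\varepsilon>0$. If*

$$C_*\Lambda k_0\ \le\ m-d\ \le\ c_*\,\frac{n\rho(\varepsilon)}{\log(e\Lambda)},$$

*then with probability at least $1-\exp\big(-c_*(m-d)^3/(\Lambda nr)^2\big)$, the region $\mathcal B_\varepsilon$ contains at least $e^{c_*n\rho(\varepsilon)}$ spurious local minima of $f_{\mathcal A}$. They have distinct values of $XX^T$ and positive loss.*

We have $\Lambda=1$ if the spectrum is flat. We also have $\Lambda=1$ for every spectrum if $\varepsilon\le\sqrt r/C_Z$. This range is $\sqrt r$ times wider than the one in which the local term of (2) is finite. In all cases $\log(e\Lambda)\le1+\log(1+\log(\lambda_1/\lambda_r))$. The two theorems immediately give the following.

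**Corollary 5.** *Fix $r$, $\varepsilon$ and $\lambda_1\ge\dots\ge\lambda_r>0$. Let $n\to\infty$ with $m/d\to\alpha>1$. With probability $1-e^{-\Omega(n)}$, the number of spurious local minima in $\mathcal B_\varepsilon$ is*

- *zero if $\alpha>1+C_*\rho(\varepsilon)/r$;*
- *exponentially large in $n$ if $\alpha<1+c_*\rho(\varepsilon)/(r\log(e\Lambda))$.*

*For a flat spectrum, these conditions read $\alpha>1+C_*\min\{1,\varepsilon^2\}$ and $\alpha<1+c_*\min\{1,\varepsilon^2\}$.*

For a well-conditioned ground truth, a global guarantee therefore needs $(1+\Omega(1))d$ samples, while a local guarantee needs $(1+\Theta(\varepsilon^2))d$. An initial point with small constant error is worth $\Theta(nr)$ samples. Each halving of its error divides the excess by four, up to the fixed constants in our bounds.

For an ill-conditioned example, take $r-1$ eigenvalues equal to one and let $\lambda_r\to0$. Then (2) reverts to the global bound, whereas $\rho(\varepsilon)\le r\varepsilon^2+1$.

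Theorem 3 concerns the landscape inside $\mathcal B_\varepsilon$. The next statement ensures that descent does not leave this region. It is proved in Appendix C.

**Corollary 6.** *Under the hypothesis of Theorem 3, the following holds with probability at least $1-C_*\exp(-c_*\min\{n,k^2/m\})$. Let $\varepsilon_0=c_*\varepsilon k/m$. Every continuous path that starts in $\mathcal B_{\varepsilon_0}$, and along which $f_{\mathcal A}$ does not increase, stays in $\mathcal B_\varepsilon$. If it converges to a second-order critical point, it recovers $ZZ^T$.*

The initial point here may depend on the data. For a flat spectrum and large $n$, the corollary asks for $d\,(1+O(\varepsilon_0^{2/3}))$ samples. We do not claim that this last exponent is sharp.

## 5 Proof of Main Results

### 5.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change between lines. Put

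$$Y=ZZ^T=\sum_{i=1}^r\lambda_iz_iz_i^T,\qquad \kappa=k/n,\qquad \rho=\rho(\varepsilon),$$

with orthonormal $z_i$, and let $\Pi_*$ project onto their span. Only the symmetric parts of the $A_i$ matter, so we regard them as standard Gaussian vectors in the space of symmetric matrices. Note that $m\ge d\ge nr/2$.

Let $\mathcal M$ be the $d$-dimensional manifold of positive semidefinite matrices of rank $r$. For $M\in\mathcal M$, write $M=UPU^T$ with orthonormal columns $u_i$ and $P=\mathrm{diag}(p_1\le\dots\le p_r)$. Put $\Pi=UU^T$, $\Pi^\perp=I-\Pi$ and $E=M-Y$. The tangent space is $T$. The normal part of a symmetric $H$ is $H_N=\Pi^\perp H\Pi^\perp$, so $E_N=-\Pi^\perp Y\Pi^\perp\preceq0$. Let $s_1\ge\dots\ge s_r$ be the sines of the principal angles between the ranges of $\Pi$ and $\Pi_*$.

We use standard Gaussian concentration and Wishart identities [21] freely. We also use Gordon's inequality in the following form [22, 23]. If $\mathcal D$ is compact, $\mathcal A'$ is a standard Gaussian matrix, and $g,G$ are independent standard Gaussian vectors in its codomain and domain, then

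$$\mathbb P\Big(\min_{D\in\mathcal D}\|\mathcal A'(D)\|<t\Big)\le2\,\mathbb P\Big(\min_{D\in\mathcal D}\big(\|g\|\|D\|-\langle G,D\rangle\big)\le t\Big). \tag{4}$$

### 5.2 Proof of Theorem 3

If $m\ge C_0nr$ for a large absolute $C_0$, then $\mathcal A/\sqrt m$ has $\delta_{2r}<1/2$ with probability $1-e^{-cm}$ [24]. In that case there are no spurious second-order critical points anywhere [9].

So assume $m\le C_0nr$. Let $\beta>0$ be a small constant, to be fixed last; $c$ and $C$ will not depend on it. If $C_*$ is large in terms of $\beta$, the hypothesis gives

$$r^2(m/k)^4\log n\le\beta^3k,\qquad \rho\le\beta^3\kappa. \tag{5}$$

In particular, $r/n$ is small and $k$ is large.

Let $\mathcal M_\varepsilon=\{M\in\mathcal M:\|E\|\le\varepsilon\|Y\|,\ E_N\ne0\}$. For $M\in\mathcal M_\varepsilon$, take three independent random objects:

- $h\sim\chi^2_k$;
- a standard Gaussian $G$ in $T^\perp\cap E^\perp$;
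- an operator $\mathcal A'$ with $m-1$ independent standard Gaussian rows in $E^\perp$.

Define quadratic forms on $T$ by

$$W[H]=\|\mathcal A'(H)\|^2,\qquad \Sigma[H]=2\langle S,HM^\dagger H\rangle,\qquad S=hE_N+\sqrt h\,\|E_N\|\,G .$$

We will see that $W+\Sigma$ is the Hessian at $M$, given that $M$ is critical. With a suitable absolute $C$, set

$$J(M)=\frac{(k-1)!}{(m-1)!}\,\mathbb E\Big[\det(W+\Sigma);\ W+\Sigma\succeq0,\ \sqrt h\,\|E_N\|\le Cp_1m/\sqrt n\Big].$$

**Lemma 7.** *The probability that $\mathcal B_\varepsilon$ contains a spurious second-order critical point is at most $Ce^{-cm}+\mathcal N$, where*

$$\mathcal N=c_{m,d}\int_{\mathcal M_\varepsilon}\frac{\sin^{k-1}\theta}{\|E\|^{d}}\,J(M)\,d\mathrm{vol},\qquad c_{m,d}=\frac{\Gamma(\frac{m+1}2)}{\pi^{d/2}\,\Gamma(\frac{k+1}2)}.$$

Next we measure how far $M$ is from the heuristic of Section 3. Put

$$\nu^2=n\|E\|^2/m,\qquad x=\frac{\|E_N\|^2}{\kappa\nu^2}=\frac mk\sin^2\theta,$$

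and let $g_1\ge\dots\ge g_r$ be the eigenvalues of $\nu^{-2}U^TE(\Pi+2\Pi^\perp)EU$. They sum to $\|E_T\|^2/\nu^2$. Hence

$$kx+n\sum_ig_i=m,\qquad \sigma_i(EU)^2\le\nu^2g_i. \tag{6}$$

With $\varphi(t)=t-1-\log t\ge0$, define

$$\Phi=\kappa\,\varphi(x)+\sum_i\varphi(g_i).$$

**Lemma 8.** $\ \mathcal N\le n^{Cr^2}\sup_{\mathcal M_\varepsilon}\exp\big(-\tfrac n4\Phi+\tfrac n2\sum_is_i^2\big)J(M)$.

**Lemma 9.** $\ J(M)\le e^{C\beta k}\,\mathbb P(W+\Sigma\succeq0)^{1/2}$.

**Lemma 10.** *There is an absolute $\zeta>0$ such that, for small $\beta$ and all $M\in\mathcal M_\varepsilon$:*

*(a) $\sum_is_i^2\le\beta(\Phi+\kappa)$.*

*(b) If $\Phi\le\zeta\kappa$, then $\mathbb P(W+\Sigma\succeq0)\le e^{-ck}$.*

These lemmas are proved in Appendix A. By (5), Lemmas 8 and 9, and Lemma 10(a),

$$\mathcal N\le e^{C\beta k}\sup_{\mathcal M_\varepsilon}e^{-n\Phi/8}\,\mathbb P(W+\Sigma\succeq0)^{1/2}.$$

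The expression under the supremum is at most $e^{-\zeta k/8}$ if $\Phi>\zeta\kappa$. Otherwise it is at most $e^{-ck/2}$, by Lemma 10(b). Choosing $\beta$ small and applying Lemma 7 proves the theorem. ∎

### 5.3 Proof of Theorem 4

We find many points of small loss, each enclosed by a barrier on which the loss is larger. We may assume $\eta\le\lambda_1$, since $\rho$ and $\Lambda$ are constant beyond that value and $\mathcal B_\varepsilon$ only grows. The hypothesis gives $m\le2nr$. It also makes $r/n$, $r^2\log n/k$ and $\sqrt m/k$ as small as we wish.

**Choice of scale.** There is a $t\le\eta/2$ with

$$\sum_i\min\{1,t^2/\lambda_i^2\}\ge c\rho,\qquad \sum_i\min\{\lambda_i^2/t^2,\ t^2/\lambda_i^2\}\ge c\rho/\Lambda. \tag{7}$$

To see this, let $j$ be the number of eigenvalues below $\eta$. If $j\le\rho/2$, take $t=\eta/2$. Otherwise, the largest $\lceil j/2\rceil$ of these eigenvalues lie in at most $2\Lambda$ intervals $[t,2t)$ with $t\le\eta/2$. One interval holds at least $j/(4\Lambda)$ of them. At least $j/2$ eigenvalues lie below its right endpoint, so (7) holds. We rescale so that $t=1$.

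**Candidate points.** Let $\ell_i=\sqrt{\lambda_i^2+1}-\lambda_i$, so that $2\lambda_i\ell_i+\ell_i^2=1$. For an orthonormal frame $V=(v_1,\dots,v_r)$ orthogonal to all the $z_i$, set

$$M_V=\sum_i(\sqrt{\lambda_i}z_i+\sqrt{\ell_i}v_i)(\sqrt{\lambda_i}z_i+\sqrt{\ell_i}v_i)^T .$$

Its error is $E_V=\Delta_V+N_V$, where

$$\Delta_V=\sum_i\sqrt{\lambda_i\ell_i}\,(z_iv_i^T+v_iz_i^T),\qquad N_V=\sum_i\ell_iv_iv_i^T .$$

Thus $\|E_V\|^2=r$ and $\|E_V\|_{\rm op}\le1$. The nonzero eigenvalues of $M_V$ are $\sqrt{\lambda_i^2+1}\ge1$.

Put $a=\sum_i\ell_i^2$. Let $b=\sum_i\lambda_i^2\ell_i^2/(\lambda_i^2+1)$, which is the squared norm of the normal part of $E_V$ at $M_V$. Since $\tfrac12\le\ell_i\sqrt{\lambda_i^2+1}\le1$, (7) gives

$$c\rho\le a\le\rho,\qquad ca/\Lambda\le b\le a,\qquad \|M_V^\dagger\|^2\le4a .$$

For small absolute constants $c_1,c_2$, chosen in Lemma 11, define

$$\omega=\frac{\min\{\kappa,b\}}a,\qquad h_0=\frac{c_1}5\,\omega\sqrt{ka},\qquad \sigma=c_2\,\omega\sqrt a,\qquad \tau^2=\frac{\sigma^2}m .$$

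The hypothesis gives $\kappa/a\le Cc_*/\log(e\Lambda)\le1$, and we have $\omega\ge c\min\{\kappa/a,1/\Lambda\}$. It follows that $\tau\ge n^{-C}$ and

$$k\log(e+a/\sigma^2)\le c_3na,\qquad \frac{h_0^2}r\ge\frac{ck^3}{(\Lambda nr)^2}\ge cC_*^3\,r^2\log n, \tag{8}$$

where $c_3\to0$ as $c_*\to0$.

**Barriers.** Let $\Omega_V$ be the compact set of $M'\succeq0$ of rank at most $r$ such that

$$M'=M_V+sE_V+D,\qquad D\perp E_V,\qquad |s|\le c_1\sqrt\omega,\qquad \|D\|\le c_1\sqrt{\omega m/n}.$$

Let $\partial\Omega_V$ be the subset where one of the two inequalities is tight. For small $c_1$, the set $\Omega_V$ lies within $\sqrt r/10$ of $M_V$. It therefore excludes $Y$, and its factors lie in $\mathcal B_\varepsilon$. Define

$$\Psi_V=\min_{M'\in\partial\Omega_V}\|\mathcal A(M'-Y)\|-\|\mathcal A(E_V)\| .$$

If $\Psi_V>0$, the loss attains its minimum over $\Omega_V$ away from $\partial\Omega_V$. Any factor of the minimizer is then a spurious local minimum of $f_{\mathcal A}$. Its loss is almost surely positive, because $m>d$ (see Appendix A.1).

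**Weights.** Let $L$ be the restriction of $\mathcal A$ to the span of the matrices $z_iv^T+vz_i^T$ with $\Pi_*v=0$. This space has dimension $(n-r)r$. It contains every $\Delta_V$ and is orthogonal to every $N_V$. The space $\mathcal K=\ker L^T$ has dimension $k_1=k+r(r+1)/2\le2k$. Define

$$w(V)=c_w\det(L^TL)^{-1/2}\int_{\mathcal K}\exp\Big(-\frac{\|u\|^2}{2\sigma^2}-\frac{\|\mathcal A(E_V)-u\|^2}{2\tau^2}\Big)du, \tag{9}$$

where $c_w$ makes $\mathbb Ew(V)=1$. This weight favors residuals that are small and nearly lie in $\mathcal K$. Integrals over $V$ use the uniform probability measure. The next two lemmas are proved in Appendix B.

**Lemma 11.** *For suitable $c_1,c_2$ and every $V$, we have $\mathbb E[w(V);\Psi_V\ge h_0/2]\ge4/5$.*

**Lemma 12.** *Let $I=\int w(V)\,dV$. Let $I_{\rm close}$ be the integral of $w(V)w(V')$ over pairs with $\|E_V-E_{V'}\|\le\sqrt r/2$. Then*

$$\mathbb EI^2\le n^{Cr^2},\qquad \mathbb EI_{\rm close}\le n^{Cr^2}e^{-na/40}.$$

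Call $V$ *good* if $\Psi_V\ge h_0/2$, and let $I_{\rm good}$ be the integral of $w$ over good frames. Call frames *separated* if their errors are pairwise at least $\sqrt r/4$ apart. Let $\mathcal E$ be the event that there are $K=\lceil e^{na/100}\rceil$ separated good frames.

Outside $\mathcal E$, the good frames split into fewer than $K$ sets whose errors have diameter at most $\sqrt r/2$. In that case $I_{\rm good}^2\le KI_{\rm close}$. Since $r^2\log n\ll k\le na$, Lemma 12 gives $\mathbb E[I_{\rm good};\mathcal E^c]\le1/10$. Lemma 11 then gives $\mathbb E[I;\mathcal E]\ge7/10$, and Cauchy–Schwarz gives $\mathbb P(\mathcal E)\ge n^{-Cr^2}$.

Finally, let $\Psi$ be the supremum of $\min_j\Psi_{V_j}$ over separated $K$-tuples. It is a $3\sqrt r$-Lipschitz function of $\mathcal A$, and $\Psi\ge h_0/2$ on $\mathcal E$. Gaussian concentration gives

$$\mathbb P(\Psi\le0)\,\mathbb P(\Psi\ge h_0/2)\le e^{-ch_0^2/r}.$$

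By (8), $\mathbb P(\Psi\le0)\le\exp(-ck^3/(\Lambda nr)^2)$. Separated frames have disjoint sets $\Omega_V$, so $\Psi>0$ yields $K$ distinct spurious local minima. ∎

## 6 Conclusions

Measured in Gaussian samples, the price of an imperfect initial point is quadratic in its error, and it is paid on top of exactly $d$ samples. Each eigenvalue contributes separately, and none contributes more than $O(n)$. The price cannot be avoided, since with fewer samples the neighborhood fills with spurious local minima.

We have not determined the sharp constant in (3), and we expect the factor $\log(e\Lambda)$ to be an artifact of the proof. It also remains to treat non-Gaussian measurements, and to decide whether a gradient method converges from all of $\mathcal B_\varepsilon$ at the sample size of Theorem 3.

## Appendix A.1: Proof of Lemma 7

We use three facts about smooth Gaussian fields whose value at each point is nondegenerate [25, Chapter 6].

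- If the codomain has larger dimension than the domain, there are almost surely no zeros.
- If the dimensions are equal, almost surely all zeros are nondegenerate.
- In the latter case, the expected number of zeros with a given property is the integral over the domain of the density at zero times $\mathbb E[\,|\det\text{Jacobian}|;\ \text{property}\mid\text{zero}\,]$. This is the Kac–Rice formula.

**Reduction to $\mathcal M_\varepsilon$.** Apply the first fact to each rank separately. Since $m>d$, almost surely $Y$ is the only positive semidefinite matrix of rank at most $r$ with zero loss.

Let $X$ be a spurious second-order critical point. Put $M=XX^T$, $y=\mathcal A(E)\ne0$ and $S=\mathcal A^*y$. The first-order condition is $SX=0$. If $Xw=0$ for some $w\ne0$, the second-order condition in the directions $vw^T$ gives $S\succeq0$. Then $\|y\|^2=\langle S,E\rangle=-\langle S,Y\rangle\le0$, a contradiction. So $M\in\mathcal M$. Also $E_N\ne0$, because $\|y\|^2=\langle S,E_N\rangle$.

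The map $X\mapsto XX^T$ is a submersion onto $\mathcal M$ at $X$. Hence the Hessian of $\frac12\|\mathcal A(M-Y)\|^2$ on $\mathcal M$ is positive semidefinite:

$$\|\mathcal A(H)\|^2+2\langle S,HM^\dagger H\rangle\ge0\qquad\text{for all }H\in T. \tag{10}$$

**A bound on the residual.** With probability $1-Ce^{-cm}$, we have $\|\mathcal A(H)\|^2\le Cm\|H\|^2$ for all $H$ of rank at most two, and

$$\lambda_{\min}(\mathcal A^*y)\le-c\sqrt n\,\|y\|\qquad\text{for all }y.$$

The first claim is standard. For the second, fix a unit $y$. The trace of the negative part of $\mathcal A^*y$ has mean at least $cn^{3/2}$, and it is $\sqrt n$-Lipschitz in that matrix. So it exceeds half its mean with probability $1-e^{-cn^2}$. It is $Cn^{3/2}$-Lipschitz in $y$ when $\|\mathcal A\|_{\rm op}\le Cn$. A net of size $C^m$ finishes the argument, since $m/n^2$ is small.

Apply (10) to $H=(u_1v^T+vu_1^T)/\sqrt2$, where $v$ is a bottom eigenvector of $S$. This gives $\|y\|\le Cp_1m/\sqrt n$.

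**The count.** The pair $(M,y)$ is a critical point of the Gaussian function $\langle y,\mathcal A(M-Y)\rangle-\|y\|^2/2$. By a Schur complement, the Hessian of this function has the same determinant as the form (10), up to sign.

Rotate $\mathbb R^m$ so that $y$ lies along the first axis. Criticality says that the first row $A_1$ has zero tangent part, that $\langle A_1,E_N\rangle=\|y\|$, and that the other rows are orthogonal to $E$. The density of the gradient at zero is therefore

$$(2\pi\|y\|^2)^{-d/2}\,(2\pi\|E_N\|^2)^{-1/2}e^{-\|y\|^2/2\|E_N\|^2}\,(2\pi\|E\|^2)^{-(m-1)/2}.$$

Conditionally, the form (10) is distributed as $W+\Sigma$ with $h=\|y\|^2/\|E_N\|^2$. Integrating over $y$ in polar coordinates produces the $\chi_k^2$ law for $h$, multiplied by

$$2^{-d}\pi^{-d/2}\,\frac{\Gamma(k/2)}{\Gamma(m/2)}\,\|E\|^{-d}\sin^{k-1}\theta .$$

By the duplication formula, this constant times $(m-1)!/(k-1)!$ equals $c_{m,d}$. Markov's inequality completes the proof. ∎

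## Appendix A.2: Proof of Lemma 8

Put $n'=n-2r$, $d_0=d-n'r\le2r^2$ and $v(M)=2^r\prod_ip_i^2s_i^2$. We first show that

$$\int_{\mathcal M}v^{-n'/2}\,\|E\|^{-d_0}\sin\theta\ d\mathrm{vol}\le n^{Cr^2}(2\pi e/n)^{n'r/2}. \tag{11}$$

Work in a basis that starts with $z_1,\dots,z_r$. Almost every $M$ has range spanned by the columns of $[I;B]$, with $B\in\mathbb R^{(n-r)\times r}$. Write $M=\tilde U\tilde P\tilde U^T$, where $\tilde U=[I;B](I+B^TB)^{-1/2}$. The volume element is

$$2^{r(n-r)/2}\det(\tilde P)^{n-r}\det(I+B^TB)^{-n/2}\,d\tilde P\,dB .$$

The integrand in (11) depends on $B$ only through $B^TB$. For such functions we may replace $dB$ by

$$\frac{\pi^{r(n-r)/2}}{\Gamma_r(\frac{n-r}2)}\det(B^TB)^{(n'-1)/2}\,d(B^TB),$$

where $\Gamma_r$ is the multivariate gamma function. Also, $\prod s_i^2=\det(B^TB)/\det(I+B^TB)$. Comparing with the same formulas for $n=2r$, we find that the left side of (11) equals

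$$\frac{\pi^{n'r/2}\,\Gamma_r(r/2)}{\Gamma_r(\frac{n-r}2)}\int_{\mathcal M'}\|E\|^{-d_0}\sin\theta\ d\mathrm{vol}. \tag{12}$$

Here $\mathcal M'$ is the $d_0$-dimensional manifold of those $M$ supported on the first $2r$ coordinates. By Stirling's formula, the prefactor is at most $n^{Cr^2}(2\pi e/n)^{n'r/2}$.

The manifold $\mathcal M'$ is open in a variety defined by polynomials of degree $r+1$ in at most $3r^2$ variables. Its volume in a ball of radius $t$ is at most $n^{Cr^2}t^{d_0}$. Indeed, the volume is at most the sum of the volumes of the coordinate projections to $\mathbb R^{d_0}$, counted with multiplicity. Each fiber has at most $(2r+2)^{3r^2}$ isolated points [26].

Since $\lambda_i\Pi^\perp z_i=-\Pi^\perp Ez_i$, we also have

$$\sin\theta\le\sum_i\frac{\lambda_i\|\Pi^\perp z_i\|^2}{\|E\|}\le\sum_i\min\Big\{\frac{\lambda_i}{\|E\|},\frac{\|E\|}{\lambda_i}\Big\}.$$

Summing over dyadic ranges of $\|E\|$ bounds the integral in (12) by $n^{Cr^2}$. This proves (11).

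Next we bound $v$. Let $F=(I+\Pi)^{-1/2}EU$, so that $2F^TF$ has eigenvalues $\nu^2g_i$. Because $\Pi_*^\perp Y=0$,

$$\Pi_*^\perp UP=\Pi_*^\perp EU=\Pi_*^\perp(I+\Pi)^{1/2}F. \tag{13}$$

The $r$ largest squared singular values of $\Pi_*^\perp(I+\Pi)^{1/2}$ are $1+s_i^2$. Taking Gram determinants in (13) gives

$$v\le\nu^{2r}\prod_ig_i(1+s_i^2).$$

Stirling's formula gives $c_{m,d}\le C(m/2\pi e)^{d/2}(m/k)^{k/2}$. So the ratio of $c_{m,d}\|E\|^{-d}\sin^{k-1}\theta$ to the integrand of (11) is at most

$$n^{Cr^2}\Big(\frac n{2\pi e}\Big)^{n'r/2}x^{(k-2)/2}\prod_i\big(g_i(1+s_i^2)\big)^{n'/2}.$$

By (6), $(k-2)(x-1)+n'\sum_i(g_i-1)\le d_0+2$. Since $k-2\ge k/2$ and $n'\ge n/2$, it follows that

$$x^{(k-2)/2}\prod_ig_i^{n'/2}\le e^{Cr^2-n\Phi/4}.$$

Combining these bounds with (11) proves the lemma. ∎

## Appendix A.3: Proof of Lemma 9

Let $\delta=\beta k^2/m$. When $W+\Sigma\succeq0$, concavity of $\log\det$ gives

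$$\det(W+\Sigma)\le\det(W+\delta I)\,\exp\mathrm{tr}\big((W+\delta I)^{-1}\Sigma\big).$$

For any orthonormal basis $(H_j)$ of $T$, we have $\sum_j2(H_jM^\dagger H_j)_N=\mathrm{tr}(M^\dagger)\Pi^\perp$. Taking an eigenbasis of $W$ shows that the trace above equals $\langle S,Q\rangle$, where $Q$ depends only on $W$ and

$$0\preceq Q\preceq\frac r{\delta p_1}\Pi^\perp .$$

Since $E_N\preceq0$, we have $\langle S,Q\rangle\le\sqrt h\|E_N\|\langle G,Q\rangle$. Given $W$ and $h$, the right side is a centered Gaussian. On the event defining $J$, its variance is at most $Cr^2m^2/\delta^2\le C\beta k$, by (5).

The rows of $\mathcal A'|_T$ have covariance at most $I$. So we can couple $W$ with a standard $d\times d$ Wishart matrix $W_0$, with $m-1$ degrees of freedom, such that $\det(W+\delta I)\le\det(W_0+\delta I)$. Expanding in principal minors,

$$\mathbb E\det(W_0+\delta I)=\sum_j\binom dj\delta^j\frac{(m-1)!}{(k-1+j)!}\le\frac{(m-1)!}{(k-1)!}\,e^{d\delta/k},$$

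and $d\delta/k\le\beta k$.

As a function of the underlying Gaussian matrix, $\log\det(W_0+\delta I)$ has squared Lipschitz constant at most $d/\delta\le C\beta k$. Concentration and Jensen's inequality give

$$\mathbb E\det(W_0+\delta I)^2\le e^{C\beta k}\big(\mathbb E\det(W_0+\delta I)\big)^2 .$$

Thus the second moment of $\det(W+\Sigma)$ on the event defining $J$ is at most $e^{C\beta k}\big((m-1)!/(k-1)!\big)^2$. The lemma follows by Cauchy–Schwarz. ∎

## Appendix A.4: Proof of Lemma 10

We use that $t\le2+2\varphi(t)$ for $t>0$, that $\varphi(t)\ge t/2$ for $t\ge9$, and that $\nu^2\le2\eta^2$.

**Part (a).** Let $t\ge3$ and write $E=E\Pi+\Pi E\Pi^\perp+E_N$. By (6), each of the first two terms has at most $2\Phi/t^2$ singular values above $t\nu$. The third has at most $\kappa x/t^2\le2(\Phi+\kappa)/t^2$. Therefore $E=E_1+E_2$ with symmetric $E_1,E_2$ and

$$\|E_1\|_{\rm op}\le3t\nu,\qquad \mathrm{rank}\,E_2\le6(\Phi+\kappa)/t^2. \tag{14}$$

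Project the identity $\lambda_i\Pi^\perp z_i=-\Pi^\perp Ez_i$ onto the orthogonal complement of the range of $\Pi^\perp E_2$. This gives

$$\sum_is_i^2=\sum_i\|\Pi^\perp z_i\|^2\le\mathrm{rank}\,E_2+\sum_i\min\Big\{1,\frac{9t^2\nu^2}{\lambda_i^2}\Big\}\le\frac{6(\Phi+\kappa)}{t^2}+18t^2\rho .$$

Take $t^2=12/\beta$ and use (5).

**Part (b): geometry.** Assume $\Phi\le\zeta\kappa$ and $\beta\le\zeta$, with $\zeta$ small. Then $x\in[\frac12,2]$ and $\sum s_i^2\le2\zeta\kappa$. Let $l\le4\zeta\kappa$ be the number of indices with $s_i^2>1/2$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $-E_N$ on the range of $\Pi^\perp$, with orthonormal eigenvectors $v_i$.

From $Y\Pi_*^\perp=0$ we get $E_N\Pi_*^\perp=-\Pi^\perp E\,\Pi\,\Pi_*^\perp$. On the range of $\Pi^\perp$, all but $l$ eigenvalues of $\Pi^\perp\Pi_*^\perp\Pi^\perp$ are at least $1/2$. Hence

$$\tfrac12\sum_{i>l}\mu_i^2\le\|E_N\Pi_*^\perp\|^2\le\nu^2\sum_ig_is_i^2\le6\zeta\kappa\nu^2\le12\zeta\|E_N\|^2 .$$

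The matrix $U^T\Pi_*^\perp U$ has $l$ eigenvalues above $1/2$. So (13) and (6) give

$$\tfrac12\sum_{i\le l}p_i^2\le\sum_{i\le l}\sigma_i(\Pi_*^\perp UP)^2\le\nu^2(2l+2\Phi)\le20\zeta\|E_N\|^2 .$$

With $w_i=\mu_ip_i$ and $\zeta\le1/48$, we conclude that

$$\sum_{i\le l}\mu_i^2\ge\tfrac12\|E_N\|^2,\qquad \sum_{i\le l}w_i\le7\sqrt\zeta\,\|E_N\|^2. \tag{15}$$

Weyl's inequality and (14) with $t=3$ give $\sum_i\min\{1,\nu^2/p_i^2\}\le C(\kappa+\rho)\le C\kappa$. Therefore $l'=\max\{l,\#\{i:p_i<\nu\}\}$ satisfies

$$l'\le C\kappa,\qquad \Big(\sum_{j>l'}p_j^{-2}\Big)^{1/2}\le\frac{C\kappa}{\|E_N\|}. \tag{16}$$

**Part (b): directions of negative curvature.** For $i\le l$, let $H_i=(u_iv_i^T+v_iu_i^T)/\sqrt2$. These directions pair weak eigenvectors of $M$ with missing eigenvectors of $Y$, in the spirit of [9]. However, $W[H_i]$ can be of order $m$. We reduce it to order $k$ by a least-squares correction.

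Let $T_0$ consist of the matrices $\sum_{j>l'}(b_ju_j^T+u_jb_j^T)/\sqrt2$, with $\Pi b_j=0$, that are orthogonal to $E$. The restriction $\mathcal A_0=\mathcal A'|_{T_0}$ is standard Gaussian and independent of the vectors $\mathcal A'(H_i)$. By (16), $k'=m-1-\dim T_0$ lies in $[k,Ck]$. Put

$$D_i=-\mathcal A_0^\dagger\mathcal A'(H_i)\in T_0 .$$

Each $W[H_i+D_i]$ is stochastically dominated by $\chi^2_{k'}$. So all of them are at most $Ck$ with probability $1-e^{-ck}$.

Since $H_i$ and $D_i$ involve different eigenvectors of $M$, there are no cross terms in $\Sigma$. Thus

$$\sum_iw_i\Sigma[H_i+D_i]=\langle S,Q+Q'\rangle,\qquad Q=\sum_{i\le l}\mu_iv_iv_i^T,\qquad Q'=2\sum_iw_i(D_iM^\dagger D_i)_N\succeq0 .$$

We claim that $\|Q'\|\le C\|E_N\|$ with probability $1-e^{-ck}$. If $\Gamma$ is an independent standard Gaussian matrix with $l$ columns, then $\mathcal A_0^\dagger\Gamma$ has the law of $\tilde G\tilde W^{-1/2}$. Here $\tilde G$ is standard Gaussian, and $\tilde W$ is an independent $l\times l$ Wishart matrix with $k'+l$ degrees of freedom. Indeed, both laws have density proportional to $\det(I+B^TB)^{-(m-1+l)/2}$ at $B$ [27].

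The rows of $[\mathcal A'(H_1),\dots,\mathcal A'(H_l)]$ have covariance at most $I$. Hence $[D_1,\dots,D_l]$ has the law of $\tilde GK$, where $K$ is independent of $\tilde G$ and $\|K\|_{\rm op}^2\le C/k$ with probability $1-e^{-ck}$.

Condition on such a $K$, and let $w_i'$ be the eigenvalues of $K\,\mathrm{diag}(w)K^T$. Then $Q'$ has the law of $\Xi\Xi^T$, where $\Xi$ has columns $\sqrt{w_i'/p_j}\;b_{ij}$. Here $(b_{ij})_{j>l'}$ are the coefficients of independent standard Gaussian elements of $T_0$, one for each $i$. Each matrix $[b_{ij}]_j$ has mean squared operator norm at most $Cn$. By (15) and (16),

$$\mathbb E\|Q'\|\le Cn\sum_iw_i'\Big(\sum_{j>l'}p_j^{-2}\Big)^{1/2}\le C\|E_N\| .$$

Moreover, $\|Q'\|^{1/2}$ is the Schatten 4-norm of $\Xi$. Its squared Lipschitz constant is at most $\max_iw_i'/p_{l'+1}\le C\mu_1/k$. Gaussian concentration proves the claim. (If $T_0=\{0\}$, then $Q'=0$.)

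Finally, $h$ and $G$ are independent of $Q'$. With probability $1-e^{-ck}$, we have $h\ge k/2$ and $\langle G,Q+Q'\rangle\le\sqrt h\|E_N\|/4$. Using $\langle E_N,Q'\rangle\le0$ and (15),

$$\sum_iw_i\,(W+\Sigma)[H_i+D_i]\le\Big(C\sqrt\zeta\,k-\frac h2+\frac h4\Big)\|E_N\|^2 .$$

This is negative for a small absolute $\zeta$. ∎

## Appendix B.1: Proof of Lemma 11

We need a second-order expansion of the distance to the low-rank matrices.

**Lemma 13.** *Let $M\succeq0$ have rank $q$, with all nonzero eigenvalues at least $10\chi$. Let $\Xi$ be symmetric with $\|\Xi\|_{\rm op}\le\chi$. Put $R=(\Xi M^\dagger\Xi)_N$, with normal parts taken at $M$. Then $\|R\|\le\chi^2\|M^\dagger\|$. For every $M'$ of rank at most $q+j$,*

$$\|M'-M-\Xi\|^2\ge\|\Xi_N-R\|^2-C\chi^4\|M^\dagger\|^2-j\chi^2 .$$

*Proof.* The bound on $R$ is immediate. Write

$$M=\begin{bmatrix}P&0\\0&0\end{bmatrix},\qquad \Xi=\begin{bmatrix}F&B^T\\B&H\end{bmatrix}.$$

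The $n-q$ smallest eigenvalues of $M+\Xi$ form a diagonal matrix $\Theta$ with $\|\Theta\|_{\rm op}\le\chi$. The others are at least $9\chi$. By the Eckart–Young theorem, the left side of the claim is at least $\mathrm{tr}\,\Theta^2-j\chi^2$.

Let $[V_1;V_2]$ hold the corresponding orthonormal eigenvectors. The eigenvalue equation gives $\|PV_1\|_{\rm op}\le2\chi$, so $\|V_1\|_{\rm op}\le1/5$. Thus $K=V_1V_2^{-1}$ exists, with $\|K\|_{\rm op}\le1$ and $\|K\|\le3\chi\|P^{-1}\|$. The same equation gives

$$H+BK=V_2\Theta V_2^{-1},\qquad K=-P^{-1}B^T+P^{-1}\big(K(H+BK)-FK\big).$$

The last term has nuclear norm at most $9\chi^2\|P^{-1}\|^2$. Therefore

$$\mathrm{tr}\,\Theta^2=\mathrm{tr}(H+BK)^2\ge\|H\|^2-2\langle H,BP^{-1}B^T\rangle-C\chi^4\|P^{-1}\|^2 .$$

Completing the square proves the claim. ∎

**The planted law.** Fix $V$ and write $E=E_V$ and $y=\mathcal A(E)$. The integrand in (9), together with the Gaussian law of $\mathcal A$, defines a probability law for the pair $(\mathcal A,u)$. Its first marginal has density $w(V)$. We must show that $\Psi_V\ge h_0/2$ with probability at least $4/5$ under this law.

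For a standard Gaussian $m\times q$ matrix $L$ with $q<m$, and $F\ge0$, we have

$$\mathbb E\Big[\det(L^TL)^{-1/2}\!\int_{\ker L^T}\!F(L,u)\,du\Big]=\int_{\mathbb R^m}(2\pi\|u\|^2)^{-q/2}\,\mathbb E\big[F(L,u)\mid L^Tu=0\big]\,du .$$

This is the coarea formula for the constraint $L^Tu=0$, integrated in either order.

Let $\mathcal A'$ consist of the $m-1$ rows of $\mathcal A$ in directions orthogonal to $u$. By the identity above, the planted law of $\mathcal A'$ given $u$ is standard Gaussian tilted by $\exp(-\|\mathcal A'(E)\|^2/2\tau^2)$. In particular, $\mathcal A'$ is standard Gaussian on $E^\perp$, and $\mathbb E\|\mathcal A'(E)\|^2\le m\tau^2=\sigma^2$.

Integrating out $u$ instead, and writing $y_{\mathcal K}$ for the projection of $y$ onto $\mathcal K$, we get

$$w(V)\propto\det(L^TL)^{-1/2}\exp\Big(-\frac{\|y-y_{\mathcal K}\|^2}{2\tau^2}-\frac{\|y_{\mathcal K}\|^2}{2(\sigma^2+\tau^2)}\Big). \tag{17}$$

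Given $L$, the planted $y_{\mathcal K}$ is thus a centered Gaussian with variance at most $2\sigma^2$ per coordinate. Since $u\in\mathcal K$, we have $\|y\|^2\le\|\mathcal A'(E)\|^2+\|y_{\mathcal K}\|^2$. So $\mathbb E\|y\|^2\le5k\sigma^2$. If $c_2$ is small in terms of $c_1$, then $\|y\|\le h_0/6$ with probability at least $0.9$.

On $\Omega_V$ we have $\|\mathcal A(M'-Y)\|\ge\|\mathcal A'(D)\|-2\|y\|$. It therefore suffices to prove

$$\mathbb P\Big(\min_{\partial\Omega_V}\|\mathcal A'(D)\|\ge h_0\Big)\ge0.9. \tag{18}$$

**The barrier.** We apply (4), with $g\in\mathbb R^{m-1}$ and a standard Gaussian symmetric matrix $G$. Tangent and normal parts are taken at $M_V$, so $\|E_N\|^2=b$.

For $\Xi=sE+tG$, let $R$ be as in Lemma 13. As $s$ and $t$ vary, $F=sE_N-R$ stays in a space of dimension at most four. This space is determined by $G_T$, and so is independent of $G_N$. Since $k/\sqrt m$ is large, the following hold together with probability at least $0.95$:

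$$\|G\|_{\rm op}\le2\sqrt n,\qquad \|G_T\|^2\le d+\frac k{16},\qquad \|g\|\ge\sqrt m-\frac k{8\sqrt m},\qquad |\langle G_N,F\rangle|\le C\|F\|\ \text{ for all }s,t .$$

Take $M'\in\Omega_V$ and $0<t\le c_1\sqrt{\omega/n}$. Lemma 13 applies with $\chi=|s|+2t\sqrt n\le3c_1$, and gives

$$\|D-tG\|^2\ge\|F+tG_N\|^2-Ca\chi^4\ge t^2\|G_N\|^2+\frac{s^2b}4-Ct^2-Ca(s^4+n^2t^4).$$

By the definition of $\omega$, we have $as^4\le c_1^2bs^2$ and $an^2t^4\le c_1^2kt^2$. For small $c_1$, it follows that

$$2t\langle G,D\rangle\le\|D\|^2+t^2(d+k/4)-s^2b/8. \tag{19}$$

Letting $t\to0$ shows that $D\ne0$ on $\partial\Omega_V$. Now take $t=\|D\|/\sqrt m$. Then (19) gives

$$\|g\|\|D\|-\langle G,D\rangle\ge\frac{tk}4+\frac{s^2b}{16t}.$$

If $\|D\|$ is maximal, the right side is at least $\frac{c_1}4\sqrt{\omega k\kappa}$. If $|s|$ is maximal, it is at least $\frac14|s|\sqrt{kb}=\frac{c_1}4\sqrt{\omega kb}$. Both values exceed $h_0$, so (4) gives (18). ∎

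## Appendix B.2: Proof of Lemma 12

**Exact moments.** Take $j\in\{1,2\}$ frames. Let $\mathsf E$ and $\mathsf N$ be the $j\times j$ Gram matrices of their $E_V$ and $N_V$. Given $L$, the residuals $L\Delta_V+\mathcal A(N_V)$ are Gaussian with row covariance $\mathsf N$. Let $\Delta$ have columns $\Delta_V$. By (17), the conditional mean of the product of the weights is proportional to

$$\frac{\exp\big(-\frac12\mathrm{tr}\big[(\mathsf N+\tau^2I)^{-1}\Delta^TL^TL\Delta\big]\big)}{\det(L^TL)^{j/2}\,\det(\mathsf N+\tau^2I)^{(m-k_1)/2}\,\det(\mathsf N+(\sigma^2+\tau^2)I)^{k_1/2}} .$$

Tilting by $\det(L^TL)^{-j/2}$ makes $L^TL$ a Wishart matrix with $m-j$ degrees of freedom. Its Laplace transform, together with $\mathsf E=\Delta^T\Delta+\mathsf N$, gives

$$\mathbb E\prod w=\tilde c^{\,j}\;\mathbb E\big[\det(L^TL)^{-j/2}\big]\,\frac{\det(\mathsf N+\tau^2I)^{(k_1-j)/2}}{\det(\mathsf E+\tau^2I)^{(m-j)/2}\,\det(\mathsf N+(\sigma^2+\tau^2)I)^{k_1/2}},$$

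where $\tilde c$ does not depend on $j$.

The determinant of $L^TL$ is a product of independent $\chi^2_i$ variables with $k_1<i\le m$. Hence

$$\frac{\mathbb E\det(L^TL)^{-1}}{(\mathbb E\det(L^TL)^{-1/2})^2}\le\prod_{i}\frac i{i-2}\le m^2 .$$

Define

$$\xi=\frac{|\langle E_V,E_{V'}\rangle|}{r+\tau^2},\qquad \psi=\frac{\langle N_V,N_{V'}\rangle}{a+\tau^2},\qquad \psi_\sigma=\frac{\langle N_V,N_{V'}\rangle}{a+\sigma^2+\tau^2}.$$

Then $0\le\psi_\sigma\le\psi$, and both $1-\xi$ and $1-\psi$ are at least $n^{-C}$. Put $n''=n-3r-1$, so that $m=n''r+k_1+O(r^2)$. Dividing the case $j=2$ by the square of the case $j=1$ gives

$$\mathbb E\,w(V)w(V')\le n^{Cr^2}(1-\xi^2)^{-n''r/2}e^{k_1\mathcal L/2},\qquad \mathcal L=\log\frac{1-\psi^2}{(1-\xi^2)(1-\psi_\sigma^2)}. \tag{20}$$

These quantities depend only on the overlap $O=V^TV'$. This is an $r\times r$ block of a uniform orthogonal matrix of order $n-r$. Its density is at most $n^{Cr^2}\det(I-O^TO)^{n''/2}$, and is supported on $\|O\|_{\rm op}\le1$.

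**The gain from curvature.** Let $a_i=\ell_i^2\in(0,1]$ and $q_i^2=\frac12\sum_j(O_{ij}^2+O_{ji}^2)$, with $q_i\ge0$. Then

$$\langle N_V,N_{V'}\rangle=\sum_{i,j}\ell_i\ell_jO_{ij}^2\le\sum_ia_iq_i^2,\qquad |\langle\Delta_V,\Delta_{V'}\rangle|=\Big|\sum_i(1-a_i)O_{ii}\Big|\le\sum_i(1-a_i)q_i .$$

Consequently,

$$\sum_ia_iq_i^2\ge a\psi,\qquad \sum_i(1-a_i)(q_i-\xi)\ge(a+\tau^2)(\xi-\psi). \tag{21}$$

Let $F(q)=-\log(1-q^2)$. Apply Hadamard's inequality to $I-O^TO$ and $I-OO^T$, and average. By convexity, $-\log\det(I-O^TO)\ge\sum_iF(q_i)$.

Split each $F(q_i)-F(\xi)$ into shares $a_i$ and $1-a_i$. Apply Jensen's inequality in $q_i^2$ to the first shares, and the tangent line of $F$ at $\xi$ to the second. Using (21) and $F'(\xi)(\psi-\xi)\le1$, we obtain

$$-\log\det(I-O^TO)+r\log(1-\xi^2)\ge a\,\mathcal G-\tau^2, \tag{22}$$

where, with $z=(1-\psi)/(1-\xi^2)$,

$$\mathcal G=-\log z+\frac{2\xi(\xi-\psi)}{1-\xi^2}=-\log z+2\xi z-\frac{2\xi}{1+\xi}.$$

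**The gain dominates.** Suppose $\xi\le2/5$. Then $\mathcal G$ is increasing in $\psi\ge0$. Evaluating at $\psi=0$ gives

$$\mathcal G\ge\log(1-\xi^2)+\frac{2\xi^2}{1-\xi^2}\ge-\log(1-\xi^2)\ge\max\{0,\mathcal L\}.$$

Suppose instead that $\xi\ge2/5$. Minimizing over $z>0$ gives

$$\mathcal G\ge\log(2\xi)+\frac{1-\xi}{1+\xi}\ge\frac15,$$

because the middle expression is increasing in $\xi$. Also $\mathcal G\ge\frac45z-\log z-1\ge\log z-1$, while $\mathcal L\le\log(2z)+\log(1+a/\sigma^2)$.

In both cases, $\mathcal G\ge0$ and $\mathcal L\le C\mathcal G\log(e+a/\sigma^2)$. By (8), $k_1\mathcal L\le na\mathcal G/4$. Since $n''\ge n/2$ and $n\tau^2\le2$, the bounds (20) and (22) show that

$$(\text{density of }O)\times\mathbb E\,w(V)w(V')\le n^{Cr^2}e^{-na\mathcal G/8}.$$

The matrices $O$ fill a set of volume at most $2^{r^2}$, so $\mathbb EI^2\le n^{Cr^2}$. Close pairs have $\langle E_V,E_{V'}\rangle\ge7r/8$, hence $\xi\ge2/5$ and $\mathcal G\ge1/5$. This gives the bound on $\mathbb EI_{\rm close}$. ∎

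## Appendix C: Proof of Corollary 6

Put $t=\varepsilon\|Y\|/\sqrt m$ and $\chi=2t\sqrt n\le3\eta$. Split $Y=Y_1+Y_2$, where $Y_1$ keeps the eigenvalues that are at least $10\chi$. Then $j=r-\mathrm{rank}\,Y_1\le C\rho$ and $\chi^2\|Y_1^\dagger\|^2\le C\rho$.

Take $g\in\mathbb R^m$ and $G$ as in (4). We apply Lemma 13 at $Y_1$ with $\Xi=tG$, noting that $R$ is independent of $G_N$. With the probability stated in the corollary,

$$\|G\|_{\rm op}\le2\sqrt n,\qquad \|G_T\|^2\le d+\frac k{16},\qquad \|g\|\ge\sqrt m-\frac k{8\sqrt m},\qquad \langle G_N,R\rangle\le\frac{\sqrt k}4\|R\| .$$

Let $M$ have rank at most $r$, with $\|E\|=\varepsilon\|Y\|$. Then $M'=M-Y_2$ has rank at most $\mathrm{rank}\,Y_1+2j$, so the lemma gives

$$\|E-tG\|^2\ge t^2\big(\|G_N\|^2-k/16-Cn\rho\big).$$

For large $C_*$, this implies $2t\langle G,E\rangle\le\|E\|^2+t^2(d+k/4)$. Hence $\|g\|\|E\|-\langle G,E\rangle\ge tk/4$. By (4),

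$$\sqrt{f_{\mathcal A}}\ \ge\ \frac{\varepsilon\|Y\|\,k}{5\sqrt m}$$

at every point whose relative error is exactly $\varepsilon$.

Since $m\ge nr/2$, with probability $1-e^{-cm}$ we also have $\|\mathcal A(H)\|\le C\sqrt m\|H\|$ for all $H$ of rank at most $2r$. So $\sqrt{f_{\mathcal A}}\le C\sqrt m\,\varepsilon_0\|Y\|$ on $\mathcal B_{\varepsilon_0}$, which is below the barrier when $c_*$ is small. A non-increasing path from $\mathcal B_{\varepsilon_0}$ therefore cannot leave $\mathcal B_\varepsilon$, and Theorem 3 applies to its limit. ∎
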